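# GAP-AGNOSTIC ONLINE CLUSTERING OF BANDITS VIA RANDOM AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online clustering of linear bandits, $u$ agents share $m$ unknown preference vectors in $\mathbb R^d$, and the learner picks one of $K$ random arms for each arriving agent. The recent LC-CLUB-U algorithm handles arbitrary arrival frequencies, but it must be given lower bounds on the cluster gap $\gamma$ and the context diversity $\lambda_x$. We remove both inputs and improve the rate. Our algorithm, *Random Audits for Clustering of Bandits* (RA-CLUB), knows none of $\gamma$, $\lambda_x$ and $m$, and runs in polynomial time. For every oblivious arrival sequence, its expected regret is
$$\widetilde O\big(ud\,(\gamma^2\lambda_x)^{-K/(K+1)}\big)+O\big(\sqrt{\min\{K,d\}\,mdT}\,\log T\big),$$
where the first term does not grow with $T$. The earlier unknown-gap bound under the same context assumption has clustering term $\widetilde O(ud/(\gamma^5\lambda_x^2))$ and requires uniform arrivals. Given $m$, a second variant also removes the factor $d$. For fixed $K$, its clustering term is optimal up to logarithms even among algorithms that know $\gamma$ and $\lambda_x$. Finally, we show that the arrival model cannot be extended to adaptive arrivals: if agents may leave in response to the arms they are shown, an unknown gap rules out every polynomial per-agent cost.

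## 1 INTRODUCTION

A linear bandit learner repeatedly chooses an action and observes a noisy linear reward (Abbasi-Yadkori et al., 2011). When it serves many agents with few distinct preferences, it can reduce regret by pooling the observations of agents that share a preference vector (Gentile et al., 2014; Li et al., 2019; 2025). Regret bounds for this problem have a *learning term*, which remains when the clusters are known, and a *clustering term*, which pays for finding them.

Anonymous (2027) showed that the clustering term need not depend on arrival frequencies. Their LC-CLUB-U explores uniformly for a fixed number of each agent's own rounds and then admits that agent to a pool. For large $T$, their Theorem 1 gives
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\frac{u}{\widetilde\gamma^2\lambda_x}\log T+d\sqrt{mT}\log T\Big).\tag{1}$$
The exploration length is computed from $\lambda_x$ and a supplied lower bound $\widetilde\gamma\le\gamma$. Yet the gap is a property of the very clusters that the learner is trying to find. If $\widetilde\gamma$ is too large, the guarantee is void. If it is too small, every agent pays for the error. PhaseUniCLUB (Li et al., 2025) does without the gap, but it assumes uniform arrivals and replaces $\gamma^{-2}\lambda_x^{-1}$ by $\gamma^{-5}\lambda_x^{-2}$. This leads to our first question:

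> *Can a learner that knows neither the gap nor the context diversity do as well as one that knows both?*

We show that it can, up to logarithmic factors. The obstacle is that a small gap is invisible until some agents have been explored for a long time, and exploring everyone for that long is wasteful when the gap is large.

RA-CLUB therefore runs an *incumbent* learner with a modest budget per agent and audits it against *challengers* that spend much more on small random sets of agents. A challenger with twice the budget receives half as many agents, so all these audits cost the same. Suppose the incumbent's total budget is $B$ and the budget really needed per agent is $b_\star$. Then about $B/b_\star$ agents are audited by an adequate challenger. If the incumbent loses only about $B$ on this sample, it loses only about $ub_\star$ on the population. Otherwise the audit detects the loss and $B$ is doubled.

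This argument needs audited agents to keep arriving like all others, which raises a second question:

> *Does the guarantee survive when arrivals react to the learner's actions?*

It does not, for any algorithm.

**Main contributions.**

- *Clustering without side information.* RA-CLUB-P runs in polynomial time, needs none of $\gamma$, $\lambda_x$ and $m$, and has the regret stated in the abstract (Theorem 1). It uses the noise and arrival models of Anonymous (2027) and allows rank-deficient contexts.
- *Adaptation at the optimal rate.* Given $m$, RA-CLUB-M removes $d$ from the clustering term (Theorem 2). For fixed $K$, knowing $\gamma$ and $\lambda_x$ would improve this term by at most logarithmic factors in the worst case (Proposition 1).
- *Impossibility under adaptive arrivals.* Without knowledge of the gap, regret $\widetilde O(u(\gamma^2\lambda_x)^{-\alpha}+d\sqrt{mT})$ is unattainable for every $\alpha$ (Theorem 3).

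## 2 RELATED WORK

**Online clustering of bandits.** Table 1 lists the closest guarantees. CLUB (Gentile et al., 2014) and SCLUB (Li et al., 2019) need no gap, but they impose a tail condition under which every arm-selection rule is informative. Wang et al. (2023) relax it at the cost of a coefficient $\widetilde\lambda_x$ that can be exponentially small in $K$. Li et al. (2025) remove it by forced exploration. Our base learners adopt the local certification idea of Anonymous (2027), in which an agent starts sharing after a fixed number of its own rounds. Ghosh et al. (2021) handle unknown gaps when agents act in parallel. Lee et al. (2023) and Lu & Zhang (2026) obtain gap-free bounds in a tabular model, where the number of agents enters the coefficient of $\sqrt T$.

Table 1: Clustering terms, up to logarithmic factors.

| Algorithm | Needs the gap | Arrivals | Tail condition | Clustering term |
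|---|---|---|---|---|
| CLUB | No | Uniform | Yes | $u(d/(\gamma^2\lambda_x)+\lambda_x^{-2})$ |
| Wang et al. (2023) | No | Uniform | Through $\widetilde\lambda_x$ | $u(d/(\gamma^2\widetilde\lambda_x)+\widetilde\lambda_x^{-2})$ |
| UniCLUB | Yes | Uniform | No | $ud/(\widetilde\gamma^2\lambda_x)$ |
| PhaseUniCLUB | No | Uniform | No | $ud/(\gamma^5\lambda_x^2)$ |
| LC-CLUB-U† | Yes | Oblivious | No | $ud/(\widetilde\gamma^2\lambda_x)$ |
| **RA-CLUB-P** | No | Oblivious | No | $ud/(\gamma^2\lambda_x)^{K/(K+1)}$ |
| **RA-CLUB-M**‡ | No | Oblivious | No | $u/(\gamma^2\lambda_x)^{K/(K+1)}$ |

† Includes the horizon-independent remainder that (1) absorbs for large $T$. ‡ Is given $m$ and is not computationally efficient.

**Model selection.** Testing a learner against its claimed regret is an established idea (Pacchiano et al., 2020), as is detecting failure with randomly scheduled copies of a base learner (Wei & Luo, 2021). General methods such as corralling (Agarwal et al., 2017) pay a polynomial price for adaptation, which cannot be avoided in general (Marinov & Zimmert, 2021). We avoid that price by sampling agents: the unknown part of the regret is linear in the number of agents served.

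**Arm selection and estimation.** We use inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) with a reweighted optimal design (Foster et al., 2021; Zhu et al., 2022). Randomized rounding of rewards appears in Agrawal & Goyal (2012). Our probing rule rests on the classical law of the best of $K$ draws, which Ma et al. (2026) also use for clustering. Kong et al. (2020) show in mixed linear regression that classifying a task takes far fewer samples than estimating it, and Section 5 exploits the same fact.

## 3 MODEL AND ASSUMPTIONS

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_Q^2=x^\top Qx$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. Put
$$\kappa=\min\{K,d\},\qquad \iota=\log T,\qquad D=d\iota .$$
The letters $c,C$ denote absolute constants that may change between occurrences. The absolute constants $C_0,\dots,C_3$ are chosen sufficiently large, in that order. We assume $K\ge2$, $T\ge8$ and $m\le u\le T$.

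Each agent $i\in[u]$ has a vector $\theta_i\in\{\theta^1,\dots,\theta^m\}\subset\mathbb B$. In round $t$, agent $i_t$ arrives with contexts $x_{t,1},\dots,x_{t,K}\in\mathbb B$. The learner selects one of them, denoted $x_t$, and observes $r_t=x_t^\top\theta_{i_t}+\xi_t$. Given everything that precedes it, $\xi_t$ has mean zero and is $1$-sub-Gaussian. Other known norm and noise bounds reduce to these by rescaling. The regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\Big(\max_a x_{t,a}^\top\theta_{i_t}-x_t^\top\theta_{i_t}\Big).$$

**Assumption 1 (Stochastic contexts).** Given the past and $i_t$, the $K$ contexts are independent draws from an unknown law $\mathcal P_x$. We write $\Sigma=\mathbb E[xx^\top]$ and $\lambda_x=\lambda_{\min}(\Sigma)\ge0$.

**Assumption 2 (Distinct clusters).** The quantity $\Delta=\min_{j\ne j'}\|\theta^j-\theta^{j'}\|_\Sigma$ is positive. The learner has no bound on it.

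Let $\gamma=\min_{j\ne j'}\|\theta^j-\theta^{j'}\|$ and $\nu=\min_{\|v\|=1}\mathbb E\min_a(v^\top x_{t,a})^2$. Our bounds depend on
$$\Psi=\min\Big\{\Delta^{-2K/(K+1)},\ \sqrt{\kappa/(\gamma^2\nu)}\Big\},\tag{2}$$
with $\Psi=1$ when $m=1$. We always have $\Psi\ge1/4$ and $\Delta^2\ge\gamma^2\lambda_x$. A minimum of numbers in $[0,1]$ is at least their product, so $\nu\ge\lambda_x^K$, as noted by Anonymous (2027, Eq. 32). Hence, for $m\ge 2$,
$$\Psi\le\min\Big\{(\gamma^2\lambda_x)^{-K/(K+1)},\ \sqrt\kappa\,\gamma^{-1}\lambda_x^{-K/2}\Big\}\le\frac{2}{\gamma^2\lambda_x}.\tag{3}$$

**Remark 1 (Rank-deficient contexts).** Assumption 2 costs no generality. Projecting all vectors onto the range of $\Sigma$ and merging equal projections leaves the rewards unchanged. Our results thus cover separation within an unknown span, a direction left open in Anonymous (2027, Appendix B).

**Remark 2 (Arrival models).** Except in Theorem 3, the sequence $i_1,\dots,i_T$ is arbitrary and fixed in advance. Random sequences are covered by conditioning, provided that the context and noise conditions hold given the whole sequence. These are the arrival models of Anonymous (2027).

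## 4 RA-CLUB-P: A RANDOMLY AUDITED POOLING ALGORITHM

RA-CLUB coordinates several *learners*, each of which sees only the rounds in which it is *called*. A learner's past data and the arriving agent determine a *policy*, which maps context sets to distributions over arms. The *risk* of a policy is its expected one-round regret for that agent.

**Binary rewards.** Let $M=1+\sqrt{6\iota}$. Each reward is replaced by a random sign $y_t\in\{\pm1\}$ whose mean given $r_t$ is $r_t/M$ clipped to $[-1,1]$. The algorithm uses only these signs. This stops history-dependent noise from treating audited agents differently.

**The base learner.** The learner $\mathrm{Base}(U,b,\widehat m)$ serves a set $U$ of agents, with a budget $b\ge1$ per agent and at most $\widehat m$ pools. In this section, put $D_0=D$. Set
$$n=\Big\lceil\max\Big\{b,\frac{b^2}{\kappa D_0}\Big\}\Big\rceil,\qquad p=\min\Big\{1,\frac{\kappa D_0}{b}\Big\}^{1/K},\qquad\rho=p^{K-1}.\tag{4}$$
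The first $n$ calls for an agent form its *prefix*. During the prefix, the forecast $\widehat\theta\in\mathbb B$ comes from the agent's own copy of Online Newton Step (ONS; Hazan et al., 2007) with the square loss.

Let $L_i(\theta)$ be the sum of $(y_t-x_t^\top\theta)^2$ over the prefix of agent $i$. Agents $i$ and $l$ are *compatible* if
$$\min_{\mathbb B}(L_i+L_l)\le\min_{\mathbb B}L_i+\min_{\mathbb B}L_l+2C_1D.\tag{5}$$
On completing its prefix, an agent joins the first pool whose founder is compatible with it. If there is none, it founds a new pool. If this would be pool number $\widehat m+1$, the learner raises an *alarm* and stops. Each pool has one copy of ONS, which forecasts for its members after their prefixes and is updated only in those calls.

**Arm selection.** At the learner's $N$-th call, let $\eta_N=\sqrt{\kappa N/(\widehat mD)}$. Use the rate $\eta=\min\{\eta_N,b/D_0\}$ in a prefix call and $\eta=\eta_N$ otherwise. Dropping the index $t$, put
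$$\widehat g_a=\max_{a'}x_{a'}^\top\widehat\theta-x_a^\top\widehat\theta,\qquad w_a=1+\eta\widehat g_a/\kappa .$$
Compute a distribution $q$ on $[K]$ with
$$\frac{(x_a^\top e)^2}{w_a}\le2\kappa\sum_{a'}q_{a'}\frac{(x_{a'}^\top e)^2}{w_{a'}}\qquad\text{for all }a\in[K],\ e\in\mathbb R^d.\tag{6}$$
This is an approximate optimal design for the vectors $x_a/\sqrt{w_a}$. Let $\pi$ give mass $q_a/(2w_a)$ to each arm $a$, and add the remaining mass, at least $1/2$, to the first arm with $\widehat g_a=0$.

The learner samples from $\pi$, except for *probes* during prefixes. Let $\widehat F$ be the empirical distribution function of $x^\top\widehat\theta$, where $x$ ranges over the first-listed contexts of its earlier calls. Take $\widehat F=0$ if $N=1$, and let $\epsilon_N=C_0\sqrt{D/N}$. If $\widehat F(x_1^\top\widehat\theta)\le p+\epsilon_N$, then with probability $\rho$ the learner probes by playing arm $1$.

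We also use a one-agent learner, $\mathrm{Solo}$. It has one copy of ONS, samples from $\pi$ with $\eta=\sqrt{\kappa N/D}$, and never probes.

**Audits.** The algorithm runs in epochs, each with a total budget $B$. An *audit* consists of a set $S$ of rounds, a sampling probability $s$, a tolerance $\tau$ and a challenger. Let $J=\lfloor\log_2u\rfloor+1$. There are two kinds.

- *Group audits.* For each integer $k\ge0$ with $2^k\le\min\{u,B/J\}$, draw a uniformly random set $U_k$ of $2^k$ agents. The set $S$ consists of their rounds, $s=1/(8J^2)$ and $\tau=B/J$. The challenger is $\mathrm{Base}(U_k,\tau/2^k,\widehat m)$.
- *Personal audits.* For each agent $i$ and each power of two $\ell\in[\sqrt{T\iota},T]$, the set $S$ consists of visits $\ell,\dots,2\ell-1$ of agent $i$, counted from round $1$. Here $s=\ell/(8T)$ and $\tau=\ell B/T$. The challenger is $\mathrm{Solo}$.

A round belongs to at most $J$ group audits and one personal audit, so the values $2s$ of its audits sum to at most $1/2$.

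> **Algorithm 1: RA-CLUB-P**
>
> **Input:** $T,u,d,K$. **Initialize:** $B=u+\sqrt{\kappa DT}$.
>
> 1. Start an epoch. Set $\widehat m=\lfloor B^2/(\kappa DT)\rfloor$. Create a fresh incumbent $\mathrm{Base}([u],B/u,\widehat m)$ and fresh audits, each active with score $Z=0$.
> 2. In each round $t$, independently of the contexts, choose one of the following.
>    - *Training,* with probability $1/2$: call the incumbent.
>    - *Trial,* with probability $s$ for each active audit with $t\in S$: call its challenger and add $y_t$ to its score.
>    - *Control,* with probability $s$ for each such audit: play the incumbent's policy without updating the incumbent, and subtract $y_t$ from that audit's score.
>    - Otherwise, play the incumbent's policy without updating anything.
> 3. After each round, deactivate every audit with $Z\le-C_3\tau$.
> 4. If some audit has $Z\ge C_3\tau$ or some learner raises an alarm, double $B$ and return to step 1.

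Each step is elementary, an approximate design computation, or a convex quadratic program over $\mathbb B$. The running time is therefore polynomial.

**Theorem 1 (Regret of RA-CLUB-P).** *Under the model and assumptions of Section 3, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(ud\Psi\log^7(2+ud\Psi)+\sqrt{\kappa mdT}\,\log T\Big).\tag{7}$$

**Comparison with prior guarantees.** The learning term in (7) is at most that of (1), and it is smaller by $\sqrt{d/K}$ when $K<d$. The finite-horizon form of (1) contains a remainder of order at least $ud/(\widetilde\gamma^2\lambda_x)$ (Anonymous, 2027, Eqs. 35 and 37). Up to logarithms, our whole clustering term is no larger than that remainder. It involves the true gap, has exponent $K/(K+1)$ in place of $1$, and does not depend on $T$.

**Proof sketch.** There are four steps.

1. A base learner whose budget is at least $b_\star\asymp D_0\Psi$ meets its regret target (Lemma 4).
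2. An audit costs $O(\tau)$. If its challenger is adequate, it also bounds the incumbent's regret on $S$ (Lemma 5).
3. The incumbent learns only in training rounds, so its policies are independent of the sets $U_k$. Personal audits cap its regret on each agent. A random sample therefore reveals its total regret (Lemma 6).
4. Doubling stops once $B\ge\max\{ub_\star,\sqrt{\kappa mDT}\}$.

**Remark 3 (Unknown horizon).** Restarting with doubling horizons preserves the learning term and multiplies the clustering term by $O(\log T)$.

## 5 REMOVING THE DIMENSION FROM THE CLUSTERING TERM

The factor $d$ in the clustering term of (7) arises because test (5) fits a $d$-dimensional vector to each agent. Given $m$, we can instead let every candidate list of centers classify the agents for itself.

RA-CLUB-M is Algorithm 1 with $\widehat m=m$ throughout, initial budget $B=u+\sqrt{\kappa mDT}$, and $D_0=\iota$. Its base learners have no pools or alarms. They forecast by exponential weights, using a $1/T$-net $\mathcal N\subset\mathbb B$ of size at most $(3T)^d$.

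- *In prefix calls,* an expert is a list $(c_1,\dots,c_m)\in\mathcal N^m$ together with a labeling $U\to[m]$. It predicts with the center assigned to the current agent.
- *In later calls,* a separate forecaster has one expert for each list in $\mathcal N^m$. For agent $i$, this expert predicts with the first $c_j$ that minimizes $L_i(c_j)$.

The size of the second class does not depend on the number of agents. Arm selection and audits are unchanged.

**Theorem 2 (Regret of RA-CLUB-M).** *Under the model and assumptions of Section 3,*
$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(u\Psi\log^7(2+u\Psi)+\sqrt{\kappa mdT}\,\log T\Big).\tag{8}$$
*The same holds if the supplied $m$ is only an upper bound on the number of clusters.*

## 6 LOWER BOUNDS

Both results use standard Gaussian noise. The first calibrates Theorem 2 against learners that have side information.

**Proposition 1 (Known parameters).** *Let $\gamma_0,\lambda_0\in(0,1/8]$, $d=3$ and $T\ge uW^2$, where*
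$$W=\tfrac18\min\big\{(\gamma_0^2\lambda_0)^{-K/(K+1)},\ \gamma_0^{-1}\lambda_0^{-K/2}\big\}.$$
*Every algorithm, even one given $\gamma_0$ and $\lambda_0$, has expected regret at least $cuW$ on some instance with oblivious arrivals, at most two clusters, $\gamma\ge\gamma_0$ and $\lambda_x=\lambda_0$.*

At $T=\lceil uW^2\rceil$, the learning term in (8) is only $\widetilde O(\sqrt u\,W)$. By (3), the clustering term is therefore optimal for fixed $K$, up to logarithms.

**Theorem 3 (Adaptive arrivals).** *Let $u$ be sufficiently large, $T=u^2$, $K\ge2\log_2u$ and $\varepsilon\in[u^{-1/2},1/2]$. Let $d=2$ and let $\mathcal P_x$ be uniform on $\{e_1,e_2\}$. There is an arrival rule, depending only on past actions, under which every algorithm has either*

1. *expected regret at least $cu/\varepsilon$ on an instance with two clusters and $\gamma\ge1$, or*
2. *expected regret at least $c\varepsilon u^{3/2}$ on an instance with at most three clusters and $\gamma\ge2\varepsilon$.*

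Fix $\alpha>0$ and take $\varepsilon=u^{-\beta}$ with $0<\beta<1/(4\alpha+2)$. A guarantee $\widetilde O(u(\gamma^2\lambda_x)^{-\alpha}+d\sqrt{mT})$ would give $\widetilde O(u)$ in the first case and $\widetilde O(u^{1+2\alpha\beta})$ in the second. Theorem 3 gives $cu^{1+\beta}$ or $cu^{3/2-\beta}$, so no such guarantee exists.

The obstruction needs both an unknown gap and adaptive arrivals. Lemma 4 allows adaptive arrivals, so a base learner tuned to a known gap has regret $\widetilde O(u/\varepsilon^2)$ on these instances.

## 7 CONCLUSION

Under oblivious arrivals, online clustering of bandits needs no prior information about the gap or the context diversity. Auditing a cheap learner on random sets of agents recovers the performance of a correctly tuned learner up to logarithmic factors. Under adaptive arrivals this is impossible. The results are theoretical: Appendix A contains the proofs, and Appendix B lists the remaining limitations.

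## A PROOFS

"With high probability" (w.h.p.) means with failure probability at most $T^{-a}$, where the absolute constant $a$ can be made as large as needed by enlarging the other constants. Only polynomially many such events occur, so they hold together with probability at least $1-1/T$. The standard facts (F1)–(F6) are stated in Appendix A.3.

### A.1 Analysis of the Base Learners

In the *binary model*, $y_t\in\{\pm1\}$ has conditional mean exactly $x_t^\top\theta_{i_t}$. Its conditional law is then determined by the agent and the selected context.

**Lemma 1 (Reduction to binary rewards).** *The expected regret of either algorithm is at most $2$ plus $M$ times its expected regret in the binary model with vectors $\theta_i/M$. The value of $\Psi$ in that model is at most $M^2$ times the original value.*

*Proof.* Put $z_0=\sqrt{6\iota}$. Clipping changes the conditional mean of $r_t/M$ by at most
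$$\mathbb E(|\xi_t|-z_0)_+\le\int_{z_0}^\infty2e^{-z^2/2}\,dz\le\frac2{z_0}e^{-z_0^2/2}\le T^{-3}.$$
Coupling round by round, the contexts, actions and signs agree with those of the binary model except with probability $T^{-2}$. The regret is at most $2T$, which gives the first claim. The second follows from (2), since $\Delta$ and $\gamma$ are divided by $M$. ∎

Until the last step of Appendix A.2 we work in the binary model, and $\Psi$ refers to that model. Put
$$b_\star=C_2D_0\Psi\ge1,\qquad Q=\tfrac14\rho\Sigma+\tfrac12\nu I\preceq I.$$
In this subsection, the calls and their agents may be chosen adaptively, provided they are chosen before the contexts are seen. For a call with forecast $\widehat\theta$, let $V$ be the conditional expectation of $(x_t^\top(\widehat\theta-\theta_{i_t}))^2$, taken before the contexts are drawn.

**Lemma 2 (One call).**

(a) *The risk of a call is at most $2\kappa/\eta+2\eta V+2\,\mathbb P(\text{probe})$.*

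(b) *W.h.p., at every prefix call, $\mathbb P(\text{probe})\le p^K+2\epsilon_N$ and $\mathbb E[x_tx_t^\top]\succeq Q$, both conditionally on the past.*

*Proof.* (a) Fix the contexts. Let $*$ be an optimal arm, $e=\theta_{i_t}-\widehat\theta$ and $V_\pi=\mathbb E_{a\sim\pi}(x_a^\top e)^2$. The regret of $\pi$ equals
$$\mathbb E_\pi\widehat g_a-\widehat g_*+x_*^\top e-\mathbb E_\pi x_a^\top e.$$
We have $\mathbb E_\pi\widehat g_a=\sum_aq_a\widehat g_a/(2w_a)\le\kappa/(2\eta)$. By (6), $(x_*^\top e)^2\le4\kappa w_*V_\pi$, so
$$x_*^\top e\le\kappa w_*/\eta+\eta V_\pi=\kappa/\eta+\widehat g_*+\eta V_\pi.$$
Also $-\mathbb E_\pi x_a^\top e\le1/(4\eta)+\eta V_\pi$. Thus $\pi$ has regret at most $2\kappa/\eta+2\eta V_\pi$. Multiply by the probability of not probing, charge $2$ for a probe, and average over the contexts.

(b) Let $F$ be the distribution function of $x^\top\widehat\theta$ under $\mathcal P_x$. The first-listed contexts of successive calls are i.i.d. By (F4), w.h.p. $\sup|\widehat F-F|\le\epsilon_N$ for all $N\le T$ and all $\widehat\theta$. On this event a probe requires $F(x_1^\top\widehat\theta)\le p+2\epsilon_N$, which has probability at most $p+2\epsilon_N$. Multiplying by $\rho$ proves the first claim.

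For the second, condition on $x_1$.

- If $F(x_1^\top\widehat\theta)\le p$, arm $1$ is probed with probability $\rho$.
- Otherwise, arm $1$ has maximal score with probability $F(x_1^\top\widehat\theta)^{K-1}\ge\rho$. It is then played with probability at least $1/2$.

Hence $\mathbb E[x_tx_t^\top]\succeq\rho\Sigma/2$. Every selection rule also satisfies $\mathbb E[x_tx_t^\top]\succeq\nu I$. Average these two bounds. ∎

**Lemma 3 (Information in a prefix).** *Fix $i\in U$, $\theta\in\mathbb B$ and $\delta\in(0,1)$. On the event of Lemma 2(b), and outside a further event of probability $\delta$, if agent $i$ completes its prefix then*
$$L_i(\theta)-L_i(\theta_i)\ge\tfrac n4\|\theta-\theta_i\|_Q^2-4\log(1/\delta).\tag{9}$$
*If $b\ge b_\star$, then for all $j\ne j'$,*
$$n\|\theta^j-\theta^{j'}\|_Q^2\ge C_2D_0/8.\tag{10}$$

*Proof.* Inequality (9) is (F1) for the constant forecast $\theta$, combined with Lemma 2(b).

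For (10), note that $np^K\ge b$ and $\kappa^{1/K}\le2$. Therefore
$$n\rho\ge b/p\ge\tfrac12D_0(b/D_0)^{(K+1)/K}.$$
If the first term attains the minimum in (2), this gives $n\rho\Delta^2/4\ge C_2D_0/8$. If the second does, then $n\ge b^2/(\kappa D_0)$ gives $n\nu\gamma^2/2\ge C_2^2D_0/2$. ∎

**Lemma 4 (Base learners).** *W.h.p., the following hold for both versions.*

(a) *For any budget $b$, an alarm implies $m>\widehat m$.*

(b) *If $b\ge b_\star$, then for every attained $N$, including the call that raises an alarm, the total risk of the first $N$ calls is at most $C(|U|b+\sqrt{\kappa\widehat mDN})$.*

(c) *For every attained $N$, the total risk of the first $N$ calls of $\mathrm{Solo}$ is at most $C\sqrt{\kappa DN}$.*

*Proof.* We first prove (a) and, when $b\ge b_\star$, the bounds
$$\sum_{\text{prefix calls}}V\le C(|U|D_0+\widehat mD),\qquad\sum_{\text{later calls}}V\le C\widehat mD.\tag{11}$$
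By (F1), it suffices for (11) to bound the forecasts' excess square loss over the true vectors by the same quantities. Moving a vector in $\mathbb B$ by $1/T$ changes any cumulative square loss by at most $4$.

*Version P.* Apply (9) to all agents and all points of a $1/T$-net. A completed prefix has $n\le T$, so passing from the net to $\mathbb B$ changes each side by at most $4$. Thus w.h.p., for every completed prefix and every $\theta\in\mathbb B$,
$$L_i(\theta)-L_i(\theta_i)\ge\tfrac n4\|\theta-\theta_i\|_Q^2-C_1D.\tag{12}$$
In particular, $L_i(\theta_i)\le\min L_i+C_1D$, so agents in the same cluster satisfy (5). Founders therefore belong to different clusters, which proves (a).

If $\theta_i\ne\theta_l$, then (12) gives, for every $\theta\in\mathbb B$,
$$L_i(\theta)+L_l(\theta)\ge\min L_i+\min L_l+\tfrac n8\|\theta_i-\theta_l\|_Q^2-2C_1D.$$
By (10), the two agents are incompatible when $b\ge b_\star$ and $C_2>256C_1$. Each pool then lies within one cluster. Applying (F5) to the $|U|$ personal copies and the at most $\widehat m$ pooled copies of ONS proves (11).

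*Version M.* There are no alarms. Let $c^\circ\in\mathcal N^m$ list net approximations of the true centers, with repetitions if necessary. With the true labeling, it is a prefix expert with excess loss at most $4$. The logarithm of the number of prefix experts is at most $md\log(3T)+|U|\log m$. So (F5) gives the first bound in (11).

Next apply (9) to every agent and every true center. By (10), w.h.p. $L_i(\theta^j)-L_i(\theta_i)>8$ whenever $\theta^j\ne\theta_i$. The later-call expert $c^\circ$ therefore uses the approximation of $\theta_i$ for every agent $i$, and its excess loss is at most $4$. There are at most $(3T)^{md}$ such experts, which gives the second bound.

*Summing the risks.* By Lemma 2(a) and (11), later calls contribute at most
$$\sum_{N'\le N}\frac{2\kappa}{\eta_{N'}}+C\eta_N\widehat mD\le C\sqrt{\kappa\widehat mDN}.$$
The same calculation with one copy of ONS proves (c).

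If $b<\kappa D_0$, prefix calls contribute at most $2n|U|\le4b|U|$. Otherwise $n\le2b^2/(\kappa D_0)$ and $np^K\le2b$. By Lemma 2 and (11), prefix calls then contribute at most
$$\frac{2\kappa D_0}{b}\,n|U|+\sum_{N'\le N}\frac{2\kappa}{\eta_{N'}}+C\min\Big\{\eta_N,\frac b{D_0}\Big\}\big(|U|D_0+\widehat mD\big)+2np^K|U|+4\sum_{N'\le N}\epsilon_{N'}.$$
Each of these terms is at most $C(|U|b+\sqrt{\kappa\widehat mDN})$. ∎

### A.2 Analysis of the Audits

Fix the arrival sequence and an epoch, and condition on the history before that epoch. Let $g_t$ be the risk of the incumbent's policy in round $t$, whether or not it is played. For a given audit and $t\in S$, let $h_t$ be the risk of the challenger's policy. Both lie in $[0,2]$ and are determined before the choice in step 2. The conditional expected regret of RA-CLUB in round $t$ is
$$g_t+\sum_{\text{active audits with }t\in S}s\,(h_t-g_t).\tag{13}$$

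Every audit satisfies
$$sB\le\tau,\qquad\kappa\widehat mD\,(s|S|+\iota)\le C\tau^2.\tag{14}$$
The first inequality is immediate. Since $\kappa\widehat mD\le B^2/T$, the second follows from $s|S|+\iota\le CT\tau^2/B^2$, which we check for each kind.

- For a group audit, $T\tau^2/B^2=T/J^2$, while $s|S|\le T/J^2$ and $J^2\iota\le CT$.
- For a personal audit, $T\tau^2/B^2=\ell^2/T$, while $s|S|\le\ell^2/T$ and $\iota\le\ell^2/T$.

Let $T_i$ be the total number of visits of agent $i$. The audits with $S\ne\emptyset$ satisfy
$$\sum\tau\le B+\sum_i\frac{2T_iB}{T}=3B.\tag{15}$$
Call a challenger *adequate* if it is $\mathrm{Solo}$ or its budget per agent is at least $b_\star$.

**Lemma 5 (Audits).** *W.h.p., the following hold throughout the epoch. In (a) and (b), sums run over the rounds of $S$ so far in which the audit was active.*

(a) *Every audit has $s\sum(h_t-g_t)\le C\tau$.*

(b) *An audit with an adequate challenger is never deactivated, and it has $\sum g_t\le C\tau/s$.*

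(c) *If $B\ge ub_\star$, the sum of $g_t$ over the epoch is at most $CB$, and no score reaches $C_3\tau$.*

*Proof.* We write $C'$ for constants that do not depend on $C_3$. In an active round of $S$, the increment of $Z$ is bounded by $1$, has conditional mean $s(g_t-h_t)$, and has conditional second moment $2s$. By (F2) and (14), using $\kappa\widehat mD\ge\iota$, w.h.p. at all times
$$\Big|Z-s\sum(g_t-h_t)\Big|\le C'\big(\sqrt{s|S|\iota}+\iota\big)\le C'\tau.\tag{16}$$
Steps 3 and 4 ensure $|Z|\le C_3\tau+1$, and (14) gives $1\le\iota\le C'\tau$. This proves (a).

For (b), (F3) shows that the challenger is called at most $2s|S|+C'\iota$ times. A group challenger has $|U|b=\tau$. By Lemma 4 and (14), the total risk of an adequate challenger over its calls is thus at most $C'\tau$. Applying (F3) to $h_t\mathbf 1\{\text{trial of this audit}\}$ gives $s\sum h_t\le C'\tau$.

Since $g_t\ge0$, (16) now yields $Z\ge-C'\tau$. The audit therefore stays active when $C_3$ is large enough. Moreover,
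$$s\sum g_t\le Z+s\sum h_t+C'\tau\le C\tau.$$

For (c), Lemma 4(b) bounds the incumbent's risk over training rounds by $C'(B+\sqrt{\kappa\widehat mDT})\le C'B$. Applying (F3) to $g_t\mathbf 1\{\text{training}\}$ extends this bound to all rounds of the epoch. Since $h_t\ge0$, (16) and (14) give $Z\le C'sB+C'\tau<C_3\tau$ when $C_3$ is large enough. ∎

**Lemma 6 (An incumbent with too small a budget).** *If $B<ub_\star$, then w.h.p. the sum of $g_t$ over the epoch is at most $Cub_\star\iota^3$.*

*Proof.* Let $G_i(t)$ be the sum of $g_{t'}$ over the rounds of agent $i$ from the start of the epoch through round $t$. Let $t_{\rm end}$ be the last round of the epoch.

*A cap for each agent.* Fewer than $2\sqrt{T\iota}\le2B$ visits of an agent lie outside its personal audits. It has at most $C\iota$ personal audits, each with an adequate challenger and $\tau/s=8B$. Lemma 5(b) gives a deterministic $H=C\iota B$ such that, w.h.p.,
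$$G_i(t_{\rm end})\le H\qquad\text{for all }i.\tag{17}$$
If $B/J<b_\star$, the total is at most $uH\le Cub_\star\iota^2$, and we are done.

Otherwise, let $k\ge0$ be the largest integer with $2^k\le B/(Jb_\star)$. Since $b_\star\ge1$ and $B<ub_\star$, group audit $k$ exists. Its challenger is adequate, and $2^k>B/(2Jb_\star)$. By Lemma 5(b),
$$\sum_{i\in U_k}G_i(t_{\rm end})\le CJB.\tag{18}$$

*Independence.* For the analysis, continue the incumbent on simulated training rounds through time $T$, even after the epoch ends. Put $g_t=0$ after an alarm of its own. This defines $G_i(t)$ for all $t\le T$.

The sequence $(g_t)$ depends only on the arrivals, the training indicators, and the contexts, actions and signs in training rounds. The arrivals are fixed, the training indicators are independent fair coins, and the contexts are i.i.d. The law of each sign is determined by its agent and selected context. We may therefore generate the incumbent's entire run first, and only then draw $U_k$ and all non-training rounds. Thus the array $(G_i(t))_{i,t}$ is independent of $U_k$.

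*From the sample to the population.* Condition on this array and put $Y_i(t)=\min\{G_i(t),H\}$. By (F3) for sampling without replacement and a union bound over $t$, w.h.p.
$$\frac{2^k}{u}\sum_{i\in[u]}Y_i(t)\le2\sum_{i\in U_k}Y_i(t)+CH\iota\qquad\text{for all }t\le T.$$
Because this holds for all $t$, we may take $t=t_{\rm end}$, even though $t_{\rm end}$ depends on $U_k$. By (17), $Y_i=G_i$ at that time. With (18), we obtain
$$\sum_iG_i(t_{\rm end})\le\frac{2uJb_\star}{B}\cdot C(JB+\iota^2B)\le Cub_\star\iota^3.\qquad∎$$

**Proof of Theorems 1 and 2.** We first show that in the binary model
$$\mathbb E[\mathrm{Reg}(T)]\le C\big(ub_\star\iota^4+\sqrt{\kappa mDT}\big).\tag{19}$$
This is trivial if $b_\star>T$, so assume $b_\star\le T$. Work on the intersection of the events above over all epochs. Its complement contributes at most $2$ to the expected sum of (13).

Let $B_\star=\max\{ub_\star,\sqrt{\kappa mDT}\}$. In an epoch with $B\ge B_\star$ we have $\widehat m\ge m$, so Lemma 4(a) excludes alarms. Lemma 5(c) excludes the other cause of doubling. The initial budget is at most $2B_\star$. Hence every epoch has $B\le2B_\star$, and the budgets sum to at most $4B_\star$.

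By Lemma 5(a) and (15), the audit terms in (13) total at most $CB$ per epoch. The terms $g_t$ total at most $CB$ if $B\ge ub_\star$, by Lemma 5(c). Otherwise they total at most $Cub_\star\iota^3$, by Lemma 6. Since $B\ge u$, at most $1+\log_2b_\star\le C\iota$ epochs are of the second kind. Summing proves (19).

We now return to the original model through Lemma 1. With $M\le C\sqrt\iota$,
$$\mathbb E[\mathrm{Reg}(T)]\le C\big(M^3uD_0\Psi\iota^4+M\sqrt{\kappa mdT\iota}\big)\le C\big(A\iota^7+\sqrt{\kappa mdT}\,\iota\big),$$
where $A=ud\Psi$ for version P and $A=u\Psi$ for version M.

If $T\le(2+A)^4$, then $\iota\le4\log(2+A)$. Otherwise $A\iota^7\le T^{1/4}\iota^7\le C\sqrt T$, which the learning term absorbs. This proves (7) and (8). ∎

### A.3 Technical Inequalities

**(F1) Excess loss.** In the binary model, consider forecasts $\widehat\theta_t\in\mathbb B$ on a set of rounds, both chosen before the contexts. Let
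$$X_t=(y_t-x_t^\top\widehat\theta_t)^2-(y_t-x_t^\top\theta_{i_t})^2,$$
and define $V_t$ as in Appendix A.1. With probability at least $1-\delta$, all partial sums satisfy $\sum X_t\ge\frac14\sum V_t-4\log(1/\delta)$.

To prove this, put $z=x_t^\top(\widehat\theta_t-\theta_{i_t})\in[-2,2]$. Given the past and $x_t$, Hoeffding's lemma gives $\mathbb E e^{-X_t/4}\le e^{-z^2/8}\le1-z^2/16$. So $\exp\sum(V_t/16-X_t/4)$ is a nonnegative supermartingale, and Ville's inequality applies.

**(F2) Freedman (1975).** Suppose a martingale starts at zero, has increments bounded by $2$, and has total conditional variance at most $v$. With probability at least $1-\delta$, its absolute value never exceeds $C(\sqrt{v\log(2/\delta)}+\log(2/\delta))$.

**(F3) Multiplicative bounds.** Let $Y_t\in[0,H]$ be adapted, with conditional means $\mu_t$. Each of the following holds for all partial sums with probability at least $1-\delta$:
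$$\sum\mu_t\le2\sum Y_t+2H\log(1/\delta),\qquad\sum Y_t\le2\sum\mu_t+H\log(1/\delta).$$
They follow from Ville's inequality and the conditional bounds $\mathbb Ee^{-Y_t/H}\le e^{-\mu_t/(2H)}$ and $\mathbb Ee^{Y_t/H}\le e^{2\mu_t/H}$.

The first also holds for the sum of a fixed-size uniform sample without replacement, with $\sum\mu_t$ replaced by the mean of that sum. Indeed, its exponential moments are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4).

**(F4) Halfspaces.** For $n$ i.i.d. points in $\mathbb R^d$, the probability that the empirical and true measures of some halfspace differ by more than $\epsilon$ is at most $8(n+1)^{d+1}e^{-n\epsilon^2/32}$ (Devroye et al., 1996, Chapters 12–13).

**(F5) Online regression.** For $x\in\mathbb B$ and $|y|\le1$, the loss $(y-x^\top\theta)^2$ is $1/8$-exp-concave on $\mathbb B$ and has gradients of norm at most $4$. On any sequence of at most $T$ such losses, ONS over $\mathbb B$ has regret at most $Cd\log T$ (Hazan et al., 2007, Theorem 2). The exponentially weighted average of $E$ experts, with rate $1/8$, has regret at most $8\log E$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Averaging the experts' vectors produces this average prediction for every arm.

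**(F6) Optimal design.** Let finitely many vectors $z_a$ span a space of dimension $k$. There is a distribution $q$ with $(z_a^\top e)^2\le k\sum_{a'}q_{a'}(z_{a'}^\top e)^2$ for all $a$ and $e$ (Kiefer & Wolfowitz, 1960). With $2k$ in place of $k$, one can be computed in polynomial time (Khachiyan, 1996). Since $k\le\kappa$, this gives (6).

### A.4 Proofs of the Lower Bounds

We use the chain rule for relative entropy and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore & Szepesvári, 2020, Chapters 14–15).

**Proof of Proposition 1.** Put
$$A=\frac1{\gamma_0^2\lambda_0},\qquad p=\max\Big\{\lambda_0,\tfrac18A^{-1/(K+1)}\Big\},\qquad n=\lfloor W^2\rfloor,\qquad\varepsilon=\frac1{8\sqrt n}.$$
Then $W\ge1$, $p\le1/8$, $pA\ge W$ and $A/p^{K-1}\ge W^2$.

A context equals the *marker* $\sqrt{\lambda_0/p}\,e_3$ with probability $p$. It equals each of $(e_1\pm e_2)/2$ with probability $(1-p)/2$. Thus $\lambda_x=\lambda_0$. The vectors $\theta^\pm=(1/2,\pm\varepsilon,\pm\gamma_0/2)$ are at distance at least $\gamma_0$.

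Consider one agent for $n$ rounds, with expected regrets $R_\pm$ under $\theta^\pm$. Playing a marker costs at least $1/8$ unless all arms are markers. So under $\theta^+$, at most $8R_++np^K$ markers are played in expectation. If $R_+\le W$, the relative entropy between the two histories is at most
$$\frac12\Big(n\varepsilon^2+\frac{8R_++np^K}{pA}\Big)\le5.$$
In each round, both non-marker contexts are offered with probability at least $1/4$. In that case $(e_1+e_2)/2$ costs $\varepsilon$ under $\theta^-$, and every other choice costs at least $\varepsilon$ under $\theta^+$. The Bretagnolle–Huber inequality, applied given the current contexts, yields $R_++R_-\ge n\varepsilon e^{-5}/8\ge cW$. The bound $R_++R_-\ge cW$ also holds if $R_+>W$.

Now let the agents arrive in consecutive blocks of $n$ rounds, with independent uniform signs, and assign the leftover rounds arbitrarily. Earlier blocks are independent of the current agent's sign, so they act as internal randomness. Each block therefore has average regret at least $cW/2$. Some fixed choice of signs attains the average total. ∎

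**Proof of Theorem 3.** The construction hides a sparse mixture below its detection threshold (compare Donoho & Jin, 2004). Departures prevent the learner from examining any agent more closely.

Agent $u$ has vector $e_1$. Every other agent is either *ordinary*, with vector $-\varepsilon e_2$, or *special*, with vector $\varepsilon e_2$. Let $k=\lfloor1/(4\varepsilon^2)\rfloor$, so that $1/(8\varepsilon^2)\le k\le u/4$.

Divide time into $u$ blocks of $u$ rounds. In block $i<u$, agent $i$ arrives until $e_2$ has been played for it $k$ times, and then it *leaves*. Agent $u$ fills all remaining rounds. Each of $e_1$ and $e_2$ is missing from at most $T2^{-K}\le1$ context sets in expectation.

Let $\mathbb P_0$ be the law when all agents $i<u$ are ordinary. This instance has two clusters and $\gamma\ge1$. Let $E_i$ be the event that agent $i$ does not leave.

*Case 1: at least $(u-1)/2$ agents have $\mathbb P_0(E_i)<1/2$.* Every unforced play of $e_2$ for an ordinary agent costs $\varepsilon$. The expected regret under $\mathbb P_0$ is therefore at least
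$$\varepsilon\big((u-1)k/4-1\big)\ge cu/\varepsilon.$$

*Case 2: at least $(u-1)/2$ agents have $\mathbb P_0(E_i)\ge1/2$.* Make each agent $i<u$ special independently with probability $f=1/(2\sqrt u)$. Let $\mathbb P_i$ be the resulting law given that $i$ is special.

For each agent $i<u$, draw in advance a table of $k$ rewards for $e_2$. Its law is $P=\mathcal N(-\varepsilon,1)^{\otimes k}$ for an ordinary agent and $P'=\mathcal N(\varepsilon,1)^{\otimes k}$ for a special one. The interaction is a function of these tables and of independent randomness whose law does not depend on the types. We have
$$\mathrm{KL}(P\|P')=2k\varepsilon^2\le\tfrac12,\qquad\chi^2(P'\|P)=e^{4k\varepsilon^2}-1\le2.$$
Since relative entropy is at most the $\chi^2$-divergence,
$$\mathrm{KL}\big(P\,\|\,(1-f)P+fP'\big)\le\frac{f^2}{1-f}\,\chi^2(P'\|P)\le\frac1u.$$
Summing over the tables gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le3/2$. By data processing,
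$$\mathbb P_0(E_i)\log\frac1{\mathbb P_i(E_i)}-\log2\le\frac32.$$
Hence $\mathbb P_i(E_i)\ge e^{-3}/4$ whenever $\mathbb P_0(E_i)\ge1/2$.

A special agent that does not leave receives $e_1$ at least $3u/4$ times, and each unforced such play costs $\varepsilon$. The regret averaged over the types is therefore at least
$$\varepsilon\Big(\frac{u-1}2\cdot f\cdot\frac{e^{-3}}4\cdot\frac{3u}4-1\Big)\ge c\varepsilon u^{3/2}.$$
Some fixed assignment of types attains this average. It has at most three clusters and $\gamma\ge2\varepsilon$. ∎

## B LIMITATIONS AND FUTURE DIRECTIONS

**Logarithms and constants.** The logarithmic factor in the clustering term and the absolute constants are not optimized, and we report no experiments. When $K$ is large and accurate values of $\gamma$ and $\lambda_x$ are available, the clustering term of LC-CLUB-U has fewer logarithms.

**Combining the two variants.** RA-CLUB-P is efficient and does not know $m$, but it pays a factor $d$ per agent. RA-CLUB-M avoids that factor, but it needs a bound on $m$ and takes exponential time. We do not know whether one algorithm can have all three advantages.

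**Count-dependent bounds.** Our theorems hold for every oblivious arrival sequence, but they charge each agent the same amount. Anonymous (2027, Eq. 7) also give a known-gap bound in which a rare agent is charged only for its own visits. We have not proved such a refinement for an unknown gap.
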